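\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\Prob}{\mathop{\mathbb P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
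\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{Two Bits Suffice:\\ A Short Proof of the Exponential $L_2$ Depth
Hierarchy\\ for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Safran's exponential depth hierarchy for ReLU
networks, with better parameters. For all $d,k\geq2$, we obtain a
$1$-Lipschitz function $\R^d\to[0,1]$ that has a network of depth $k+1$ and
width $8d$, and an absolutely continuous distribution under which every
depth-$k$ network with at most $2^d$ hidden neurons has squared error at
least $1/24$, whatever its weights. The original theorem has width
$\Ocal(d^4)$ and excludes width $2^d/(2d(k-1))$. Most of its proof is spent
on moving $2^d$ cubes into general position. We show that general position
is unnecessary, and that the cubes can be centered at a generic linear image
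of $\{-1,1\}^{2d}$. A supplementary argument, at width $16d$, lowers the
support radius from $2^{\Theta(kd^3)}$ to $2^{\Theta(kd)}$.
\end{abstract}

\section{Introduction}

How many neurons can one extra layer save? Eldan and
Shamir~\cite{eldan-shamir} showed that the saving is exponential in the input
dimension $d$ when depth $2$ is increased to depth $3$.
Telgarsky~\cite{telgarsky} obtained exponential savings when the gap between
the two depths grows. Safran~\cite[Theorem~3.1]{safran-hierarchy} recently
settled the case of any two adjacent depths. He constructed, for each
$k\geq2$, a network of depth $k+1$ and width $\Ocal(d^4)$ from which every
network of depth $k$ and width at most $2^d/(2d(k-1))$ has squared distance
at least $1/24$, under a suitable absolutely continuous distribution. We
reprove this theorem in a stronger form.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
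For each $k\geq2$, some ReLU network of depth $k+1$ and width linear in $d$
cannot be approximated to a fixed constant accuracy, under a suitable
distribution, by any depth-$k$ network with at most $2^d$ hidden neurons.
\end{theorem}

We keep Safran's strategy. A single hidden layer maps each of many small
cubes onto $[-1,1]^d$, and so places a copy of a given function in each of
them. If every hyperplane meets an exponentially small fraction of the cubes,
then the first layer of a small competing network is affine on most of them.
Nesting the construction disables the competitor's layers one at a time.

The difficulty is to find the cubes. In~\cite{safran-hierarchy} there are
$2^d$ of them, one near each vertex of a hypercube, and no $d+1$ lie on a
common hyperplane. To move any $d+1$ vertices independently, that proof
samples $\Theta(d^3)$ parity functions, bounds the correlations of the
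resulting feature vectors by Hoeffding's inequality, deduces from their Gram
matrices that any $d+1$ are linearly independent, and implements each parity
with $2d$ neurons. A search over a rational grid and a determinant
perturbation estimate then fix the size of the cubes.

Our observation is that only the \emph{fraction} of cubes met by a hyperplane
matters, so their number may be exponential. Center the cubes at $A\bs$, for
sign vectors $\bs$ and a generic matrix $A$ with $d$ rows. Then a hyperplane
meets at most $2^{d-1}$ cubes, \emph{however long the sign vectors are}. With
$d$ signs this is half of the cubes, which is useless. With $2d$ signs it is
a fraction $2^{-d-1}$, which is smaller than the fraction $d2^{-d}$ obtained
in~\cite{safran-hierarchy}. A network can recover $2d$ signs by reading two
bits from each input coordinate. No auxiliary features are needed, and with
them go the concentration bound, the Gram matrices and the width $d^4$.

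Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the
results and outlines the construction, and Section~\ref{sec:conclusions}
lists open questions. Appendices~\ref{app:cubes} and~\ref{app:main} contain
the whole proof of the hierarchy, which relies on no cited result.
Appendix~\ref{app:radius} is needed only to bound the support radius.

\subsection{Related work}

\paragraph{The adjacent-depth hierarchy}
The closest work is~\cite{safran-hierarchy}, which contains the only earlier
proof of the hierarchy that we know of. From it we take the copying map
obtained by subtracting a locally constant function from the identity, the
use of determinant polynomials to choose a perturbation, the nested
distribution, the tent function and the final dilation. The removal of a
layer on a region where it is affine is also used there, and is traced to
Safran, Reichman and Valiant~\cite{srv-max}. Our contribution is the
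arrangement of the cubes and its analysis. We do not address the second
theorem of~\cite{safran-hierarchy}, an exact separation of depths $4$ and $3$
on the unit hypercube.

\paragraph{Other depth separations}
For depth $3$ against depth $2$, much smaller domains are possible.
See~\cite{daniely,srv-dimension} for networks with bounded weights, and Zhu
and Ren~\cite{zhu-ren} for arbitrary weights, a $1$-Lipschitz target and
radius $\Ocal(\sqrt d)$. These lower bounds concern one hidden layer only.
Composing many-to-one layers to replicate a function goes back at least
to~\cite{montufar,telgarsky}. Brunck et al.~\cite{brunck} proved that every
ReLU network can be rewritten exactly with depth $3$, so for $k\geq3$ a lower
bound against depth $k$ must restrict the size.

\paragraph{Sign vectors and random matrices}
The fact that a $j$-dimensional subspace contains at most $2^j$ sign vectors
(Lemma~\ref{lem:signs}) is usually credited to Odlyzko~\cite{odlyzko}.
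Appendix~\ref{app:radius} combines a small-ball estimate with a net of
directions, as is standard for rectangular random matrices~\cite{lprt}.

\section{Preliminaries and Notation}
\label{sec:prelim}

\paragraph{Conventions.}
Throughout, $K\coloneqq[-1,1]^d$. The norm $\norm{\cdot}$ and the Lipschitz
constant $\Lip(\cdot)$ are Euclidean. Hyperplanes need not contain the
origin. Points $\bx_0,\ldots,\bx_\ell$ are affinely independent when the
differences $\bx_j-\bx_0$, $1\leq j\leq\ell$, are linearly independent. No
hyperplane in $\R^d$ contains $d+1$ such points.

\paragraph{Neural networks.}
The model is that of~\cite{safran-hierarchy}. Write
$\relu{t}\coloneqq\max\{0,t\}$. A ReLU network of depth $k$ is a composition
of $k$ affine maps with arbitrary real coefficients, with $\relu{\cdot}$
applied to each coordinate between consecutive maps. If its hidden layers
have $n_1,\ldots,n_{k-1}$ neurons, its \emph{width} is $\max_jn_j$ and its
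\emph{size} is $\sum_jn_j$. The function it computes is continuous
piecewise-linear (CPWL), and in particular Lipschitz. When two networks are
composed, the two affine maps at the junction merge, so the hidden layers of
the composition are just those of the two factors.

\section{\texorpdfstring{Adjacent-Depth $L_2$ Separation at Linear Width}
{Adjacent-Depth L2 Separation at Linear Width}}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $d,k\geq2$. There are a $1$-Lipschitz CPWL function $f:\R^d\to[0,1]$ and
a compactly supported, absolutely continuous probability distribution $\Dcal$
on $\R^d$ with these two properties.
\begin{enumerate}
  \item Some ReLU network of depth $k+1$ and width at most $8d$ equals $f$
  on all of $\R^d$.
  \item Every ReLU network $N$ of depth $k$ and size at most $2^d$ satisfies
  \[
    \E_{\bx\sim\Dcal}\left[\bigl(N(\bx)-f(\bx)\bigr)^2\right]\geq\frac1{24}.
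  \]
\end{enumerate}
\end{theorem}

We have $8d\leq d^4$, and a depth-$k$ network of width at most $2^d/(k-1)$
has size at most $2^d$. Theorem~\ref{thm:main} therefore implies Theorem~3.1
of~\cite{safran-hierarchy} for all $d$ and $k$, with $C=1$ there and with the
excluded width larger by a factor of $2d$.

After his theorem, Safran records the shape and location of the support. The
following proposition is the counterpart of those remarks.

\begin{proposition}
\label{prop:radius}
If the width $8d$ in Theorem~\ref{thm:main} is replaced by $16d$, then
$\Dcal$ can be chosen uniform on a union of disjoint axis-aligned cubes of
side length $2\cdot4^{k-1}$, all of whose points satisfy
\[
  2^{20d(k-1)}\leq\norm{\bx}\leq2^{23d(k-1)}.
\]
The same statement holds with $d^3$ in place of $d$ in both exponents.
\end{proposition}

The last sentence recovers the range of radii in~\cite{safran-hierarchy}. The
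number of cubes is different: it is $4^{d(k-1)}$ in Theorem~\ref{thm:main}
and $8^{d(k-1)}$ in Proposition~\ref{prop:radius}, against $2^{d(k-1)}$
there.

\paragraph{Relation to circuit lower bounds.}
Vardi and Shamir~\cite{vardi-shamir} showed that sufficiently regular
separations against depth $k\geq4$ would yield new lower bounds for threshold
circuits. They assume that most of the mass lies at polynomial radius. As
in~\cite{safran-hierarchy}, this assumption fails for the distribution in
Proposition~\ref{prop:radius}, although the target is bounded and each
coordinate has conditional density at most $1/8$ given the others. (That
conditional law is uniform on a union of intervals of length at least $8$.)

\subsection{Construction and proof technique}

\paragraph{Step 1: Projecting a hypercube of twice the dimension.}
Two signs $\sigma_1,\sigma_2$ encode one of the four numbers
$\sigma_1/2+\sigma_2/4$. Using this encoding in every coordinate gives a
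linear bijection $A_0$ from $\{-1,1\}^{2d}$ onto the grid
$\{\pm\frac14,\pm\frac34\}^d$. We replace $A_0$ by a nearby generic matrix
$A$ and put a small cube $Q_{\bs}=A\bs+rK$ around each image point. Such an
$A$ preserves the affine independence of any $d+1$ sign vectors. The labels
$\bs$ of the cubes met by a hyperplane thus lie in an affine subspace of
dimension $d-1$, and there are at most $2^{d-1}$ of them
(Lemma~\ref{lem:cubes}).

\paragraph{Step 2: Creating $4^d$ copies.}
Each $Q_{\bs}$ is still close to its grid point, so each coordinate of a
point in $Q_{\bs}$ reveals two signs of $\bs$. A univariate piecewise-linear
function with six breakpoints reads them. This gives a map $B$ that equals
$\bs$ on $Q_{\bs}$. Consequently,
\[
  S(\bx)\coloneqq\frac{\bx-AB(\bx)}r
\]
maps every $Q_{\bs}$ onto $K$, using one hidden layer of $8d$ neurons
(Proposition~\ref{prop:copy}).

\paragraph{Step 3: Descending through nested cubes.}
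Up to a dilation, the target is the tent $\relu{1-|x_1|}$ composed with $k-1$
copies of $S$. An input is sampled by passing to a random subcube $k-1$
times and then choosing a uniform point. If the first $j-1$ layers of a
competitor are affine on the current cube, then a neuron of layer $j$ is
affine on the next cube except with probability $2^{-d-1}$. By a union bound,
a network with $2^d$ neurons is affine on the last cube with probability at
least $1/2$. On that cube the target is a tent, at squared distance at least
$1/12$ from every affine function.

\section{Conclusions and Future Work}
\label{sec:conclusions}

The exponential hierarchy follows from a count of sign vectors in a subspace
and a union bound over neurons, and it holds at linear width. As
in~\cite{safran-hierarchy}, the perturbation is only shown to exist. It would
be useful to have an explicit matrix with the parameters of
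Proposition~\ref{prop:radius}.

The question of polynomial support radius for $k\geq3$, raised
in~\cite{safran-hierarchy}, is not answered here, and it appears to need a
different idea. For $t$ uniform in $[-1,1]$, the hyperplane $x_1=t$ meets a
given axis-aligned cube of side $2r$ in $K$ with probability $r$. Hence, if
every hyperplane is to meet at most a fraction $2^{-d-1}$ of a family of such
cubes, then $r\leq2^{-d-1}$. The value $r=2^{-21d}$ in
Appendix~\ref{app:radius} is thus optimal for this method, up to the constant
in the exponent.

\appendix

\section{Projecting hypercube vertices generically}
\label{app:cubes}

Let $m$ be the number of bits per coordinate. Theorem~\ref{thm:main} uses
$m=2$, and only Appendix~\ref{app:radius} uses $m=3$. Split a vector
$\bs\in\R^{md}$ into blocks $\bs^{(1)},\ldots,\bs^{(d)}\in\R^m$, and define a
linear form $c$ on $\R^m$, a matrix $A_0\in\R^{d\times md}$ and a tolerance
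$\eta$ by
\[
  c(\bsig)\coloneqq\sum_{l=1}^m2^{-l}\sigma_l,
  \qquad
  A_0\bs\coloneqq\bigl(c(\bs^{(1)}),\ldots,c(\bs^{(d)})\bigr),
  \qquad
  \eta\coloneqq2^{-m-2}.
\]
Call a pair $(A,r)$ \emph{admissible} if $0<r\leq\eta$ and each entry of
$A-A_0$ has absolute value at most $\eta/(md)$. Its cubes are
\[
  Q_{\bs}\coloneqq A\bs+rK,\qquad\bs\in\{-1,1\}^{md},
\]
and we call $\bs$ the \emph{label} of $Q_{\bs}$.

\begin{lemma}[Sign vectors in a subspace]
\label{lem:signs}
Let $\ell\geq1$. Any set of more than $2^{\ell-1}$ labels contains $\ell+1$
affinely independent ones.
\end{lemma}

\begin{proof}
Write the affine hull of the set as $\bp+Z\R^j$, where $Z$ has rank $j$. Some
$j$ rows of $Z$ are linearly independent, and the corresponding $j$
coordinates determine a point of the hull. The hull therefore contains at
most $2^j$ labels, which forces $j\geq\ell$.
\end{proof}

\begin{lemma}[Generic projection]
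\label{lem:cubes}
For some admissible pair $(A,r)$, every hyperplane meets $Q_{\bs}$ for at
most $2^{d-1}$ labels $\bs$.
\end{lemma}

\begin{proof}
Given affinely independent labels $\bs_0,\ldots,\bs_d$, let
$Z\in\R^{md\times d}$ have columns $\bs_j-\bs_0$. Then $\det(AZ)$ is a
polynomial in the entries of $A$, and it is nonzero because it is positive at
$A=Z^\top$. The product of these finitely many polynomials is nonzero, so it
does not vanish identically near $A_0$. Fix $A$, within $\eta/(md)$ of $A_0$
in every entry, at which the product is not zero.

By continuity of the determinant, there is $r\in(0,\eta]$ such that, for each
of these finitely many tuples,
\[
  \det(\bx_1-\bx_0,\ldots,\bx_d-\bx_0)\neq0
  \qquad\text{whenever }\bx_j\in Q_{\bs_j}\text{ for }j=0,\ldots,d.
\]
So no hyperplane meets $d+1$ cubes with affinely independent labels. Now apply
Lemma~\ref{lem:signs} with $\ell=d$.
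\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proposition}[Copying by reading bits]
\label{prop:copy}
Let $(A,r)$ be admissible. Its cubes are pairwise disjoint subsets of $K$, and
some depth-$2$ ReLU network $S:\R^d\to\R^d$ of width $2^{m+1}d$ satisfies
\begin{equation}
  \label{eq:copy}
  S(A\bs+r\bu)=\bu
  \qquad\text{for every label $\bs$ and every $\bu\in K$.}
\end{equation}
\end{proposition}

\begin{proof}
As $\bsig$ ranges over $\{-1,1\}^m$, the number $c(\bsig)$ runs once through
the odd multiples of $2^{-m}=4\eta$ in $(-1,1)$. The $2^m$ intervals
$J_{\bsig}\coloneqq[c(\bsig)-2\eta,c(\bsig)+2\eta]$ thus lie in $(-1,1)$ and
are separated by gaps of length $4\eta$. Let $\beta:\R\to\R^m$ be the
continuous map that equals $\bsig$ on $J_{\bsig}$, is affine on each gap, and
is constant on each of the two tails. Put
\[
  B(\bx)\coloneqq\bigl(\beta(x_1),\ldots,\beta(x_d)\bigr)\in\R^{md},
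  \qquad
  S(\bx)\coloneqq\frac{\bx-AB(\bx)}r.
\]
If $\bx\in Q_{\bs}$, then
$\norm{\bx-A_0\bs}_\infty\leq\norm{(A-A_0)\bs}_\infty+r\leq2\eta$, so
$x_i\in J_{\bs^{(i)}}$ for all $i$. Hence $\bx\in K$ and $B(\bx)=\bs$. The
latter identity gives both disjointness and Equation~\eqref{eq:copy}.

The map $\beta(t)$ is a constant plus a combination, with vector
coefficients, of the functions $\relu{t-b}$, where $b$ runs over the
$2^{m+1}-2$ endpoints of the gaps. Also, $t=\relu{t}-\relu{-t}$. So $S$ needs
one hidden layer with $2^{m+1}$ neurons for each input coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=2$, the pair $(A,r)$ from Lemma~\ref{lem:cubes}, and the network $S$
from Proposition~\ref{prop:copy}. There are $4^d$ labels, so a uniformly
random label $\bs$ satisfies
\begin{equation}
  \label{eq:cut}
  \Prob\left[H\cap Q_{\bs}\neq\emptyset\right]\leq2^{-d-1}
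  \qquad\text{for every hyperplane }H.
\end{equation}

\emph{The target.} Let
\[
  h_0(\bx)\coloneqq\relu{1-|x_1|}=\relu{x_1+1}-2\relu{x_1}+\relu{x_1-1},
  \qquad
  h\coloneqq h_0\circ\underbrace{S\circ\cdots\circ S}_{k-1}.
\]
Then $h$ takes values in $[0,1]$ and is a network with $k$ hidden layers,
each having at most $8d$ neurons.

\emph{The distribution.} Write $\phi_{\bs}(\bu)\coloneqq A\bs+r\bu$. Draw
labels $\bs_1,\ldots,\bs_{k-1}$ and a point $\bu\in K$ uniformly and
independently, and set
\[
  \Phi_j\coloneqq\phi_{\bs_1}\circ\cdots\circ\phi_{\bs_j},
  \qquad
  K_j\coloneqq\Phi_j(K),
  \qquad
  \bX\coloneqq\Phi_{k-1}(\bu),
\]
where $\Phi_0$ is the identity. Note that
$K_j=\Phi_{j-1}(Q_{\bs_j})\subseteq K_{j-1}$. Distinct label sequences give
disjoint cubes $K_{k-1}$ of side $2r^{k-1}$, and $\bX$ is uniform on their
union. Its law is thus absolutely continuous and compactly supported.
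Applying Equation~\eqref{eq:copy} $k-1$ times gives $h(\bX)=1-|u_1|$.

\emph{The lower bound.} Let $N$ have hidden layers of $n_1,\ldots,n_{k-1}$
neurons, with $\sum_jn_j\leq2^d$. Let $G_j$ be the event that every neuron in
the first $j$ hidden layers, viewed as a function of the input of $N$, is
affine on $K_j$. This event depends only on $\bs_1,\ldots,\bs_j$, and $G_0$
always holds.

Fix $\bs_1,\ldots,\bs_{j-1}$ for which $G_{j-1}$ holds, and consider a neuron
$\relu{g}$ in layer $j$. Its preactivation $g$ is affine on $K_{j-1}$, so
$g\circ\Phi_{j-1}$ agrees on $K$ with an affine function. If that function is
constant, the neuron is constant on $K_j$. Otherwise its zero set is a
hyperplane that does not depend on $\bs_j$. By Equation~\eqref{eq:cut}, this
hyperplane misses $Q_{\bs_j}$ except with probability at most $2^{-d-1}$.
When it misses, $g$ has constant sign on $K_j$, and $\relu{g}$ is affine
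there. The neurons of earlier layers remain affine on $K_j\subseteq K_{j-1}$.
Therefore
\[
  1-\Prob[G_{k-1}]
  \leq\sum_{j=1}^{k-1}\Prob[G_{j-1}\setminus G_j]
  \leq\sum_{j=1}^{k-1}n_j2^{-d-1}
  \leq\frac12.
\]

Now fix any labels for which $G_{k-1}$ holds. Then $N(\bX)=\ip{\ba}{\bu}+b$
for some $\ba,b$ that do not depend on $\bu$. The function $\ip{\ba}{\bu}$ is
odd in $\bu$ and $b-1+|u_1|$ is even, so the two are orthogonal. Since
$|u_1|$ is uniform on $[0,1]$,
\[
  \E_{\bu}\left[\bigl(N(\bX)-h(\bX)\bigr)^2\right]
  \geq\E_{\bu}\left[(b-1+|u_1|)^2\right]
  \geq\operatorname{Var}(|u_1|)=\frac1{12}.
\]
Averaging over the labels gives
$\E\bigl[(N(\bX)-h(\bX))^2\bigr]\geq\frac12\cdot\frac1{12}=\frac1{24}$.

\emph{Normalization.} Choose any $\alpha\geq\Lip(h)$, let
$f(\bx)\coloneqq h(\bx/\alpha)$, and let $\Dcal$ be the law of $\alpha\bX$.
Then $f$ is $1$-Lipschitz and has the same architecture as $h$. The error of
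a network $N$ against $f$ under $\Dcal$ equals that of
$\bx\mapsto N(\alpha\bx)$ against $h$ under the law of $\bX$. These two
networks have the same depth and size, so the lower bound carries over.
\end{proof}

\section{Proof of Proposition~\ref{prop:radius}}
\label{app:radius}

Lemma~\ref{lem:cubes} gives no value for $r$. With a third bit we can let a
hyperplane meet $2^{2d-1}$ cubes, and this slack pays for a union bound over
a net of normal vectors.

\begin{lemma}[Random projection]
\label{lem:random}
Let $m=3$ and $r=2^{-21d}$. There is a matrix $A$ such that $(A,r)$ is
admissible and every hyperplane meets $Q_{\bs}$ for at most $2^{2d-1}$ of the
$8^d$ labels.
\end{lemma}

\begin{proof}
Here $\eta=1/32$. Draw the entries of $A-A_0$ independently and uniformly
from $[-\frac1{96d},\frac1{96d}]$. Then $(A,r)$ is admissible, and each entry
has density at most $48d$. Let $\mathcal W$ be the set of
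$\bw\in(r\mathbb Z)^d$ with $\norm{\bw}_\infty=1$, and let $\mathcal Z$ be
the set of matrices of rank $2d$ in $\{-1,0,1\}^{3d\times2d}$. Then
$|\mathcal W|\leq(3/r)^d$ and $|\mathcal Z|\leq3^{6d^2}$.

Fix $\bw\in\mathcal W$ and $Z\in\mathcal Z$. The coordinates of
$\by\coloneqq A^\top\bw$ are independent, since they involve different
columns of $A$. Each has density at most $48d$, since some $|w_i|$ equals
$1$. Choose $2d$ linearly independent rows of $Z$, and condition on the
coordinates of $\by$ indexed by the other $d$ rows. Now $Z^\top\by$ is an
affine function of the remaining $2d$ coordinates, and its determinant is a
nonzero integer. So $Z^\top\by$ has density at most $(48d)^{2d}$, and
\[
  \Prob\left[\norm{Z^\top A^\top\bw}_\infty\leq2dr\right]
  \leq(48d\cdot4dr)^{2d}.
\]
Summing over $\bw$ and $Z$, and using $2\leq d\leq2^{d-1}$, gives at most
\[
  \left(3\cdot192^2\cdot d^4\cdot3^{6d}\cdot r\right)^d
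  \leq\left(2^{17}\cdot2^{4d-4}\cdot2^{10d}\cdot2^{-21d}\right)^d
  =2^{(13-7d)d}<1.
\]
We may therefore fix $A$ with
\begin{equation}
  \label{eq:net}
  \norm{Z^\top A^\top\bw}_\infty>2dr
  \qquad\text{for all }\bw\in\mathcal W\text{ and }Z\in\mathcal Z.
\end{equation}

Suppose that a hyperplane $\ip{\bv}{\bx}=b$, with $\norm{\bv}_\infty=1$, meets
more than $2^{2d-1}$ cubes. By Lemma~\ref{lem:signs}, their labels include
affinely independent $\bs_0,\ldots,\bs_{2d}$. The matrix $Z$ with columns
$(\bs_j-\bs_0)/2$ then belongs to $\mathcal Z$. As $1/r$ is an integer, we
can round $\bv$ to some $\bw\in\mathcal W$ with
$\norm{\bw-\bv}_\infty\leq r$. The hyperplane meets $Q_{\bs_j}$, and
$A\bs_j\in K$ by Proposition~\ref{prop:copy}. Thus, for all $j$,
\[
  |\ip{\bw}{A\bs_j}-b|
  \leq|\ip{\bv}{A\bs_j}-b|+|\ip{\bw-\bv}{A\bs_j}|
  \leq dr+dr.
\]
It follows that each coordinate $\frac12\ip{\bw}{A\bs_j-A\bs_0}$ of
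$Z^\top A^\top\bw$ has absolute value at most $2dr$, contradicting
Equation~\eqref{eq:net}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Take $m=3$ and the matrix $A$ from Lemma~\ref{lem:random}. Let
$r\coloneqq2^{-21D}$, where $D$ is either $d$ or $d^3$. Shrinking the cubes
preserves the conclusion of the lemma, and $2^{2d-1}/8^d=2^{-d-1}$, so
Equation~\eqref{eq:cut} holds in both cases. The proof of
Theorem~\ref{thm:main} now applies, with $S$ of width $16d$. It remains to
choose $\alpha$. Write
\[
  rS(\bx)=\bigl(\bx-A_0B(\bx)\bigr)-(A-A_0)B(\bx).
\]
The first term applies $t\mapsto t-c(\beta(t))$ to each coordinate. The
function $c\circ\beta$ rises by $8\eta$ across each gap of length $4\eta$ and
has slope zero elsewhere. The first term thus has slopes $\pm1$ in each
coordinate and is $1$-Lipschitz. Each coordinate of $\beta$ has slopes of
absolute value at most $1/(2\eta)$, so $\Lip(B)\leq\sqrt m/(2\eta)$. The
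Frobenius norm of $A-A_0$ is at most $\eta/\sqrt m$, so the second term is
$\frac12$-Lipschitz. In particular $\Lip(S)\leq4/r$, and since $\Lip(h_0)=1$
we may take
\[
  \alpha\coloneqq(4/r)^{k-1}=2^{(21D+2)(k-1)}.
\]
The cubes supporting $\Dcal$ then have side length
$2\alpha r^{k-1}=2\cdot4^{k-1}$. Every coordinate of $\bX$ lies in some
$J_{\bsig}$, so its absolute value is between $2\eta=1/16$ and $1$. Since
$D\geq d\geq2$, every $\bx$ in the support of $\Dcal$ satisfies
\[
  2^{20D(k-1)}\leq\frac\alpha{16}\leq\norm{\bx}\leq\sqrt d\,\alpha
  \leq2^{23D(k-1)}.
  \qedhere
\]
\end{proof}

\end{document}
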